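# Lost Broadcasts as Spot Checks: Optimal Individually Consistent Explore-Exploit Strategies on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how a network of bandit learners should divide exploration when each agent must learn no matter how the others choose. Broadcasts of choices and rewards are truthful, and each reaches a neighbor with probability $p$. For Bernoulli rewards or Gaussian rewards of known variance, on any known connected graph, we find the exact optimal coefficient of $\log T$ in the group regret. The coefficient is not determined by $p$. If senders know which broadcasts are heard, a neighbor's sample is worth $p$ of an agent's own. If links fail without the sender's knowledge, it is worth strictly more, and can be worth a full sample, because the broadcasts that arrive serve as spot checks on those that do not. For Bernoulli rewards, a known long horizon and losses due only to link failures, we also find the minimax group regret, up to logarithmic factors, when every agent keeps a near-minimax guarantee of its own. On a star of $K$ agents with small $p$, the two kinds of loss differ in this regret by a factor $\sqrt K$, up to logarithms. On multi-stars we give the exact threshold above which asymptotic optimality forces the center agents to do essentially all the exploring.

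**Index Terms.** Bandit algorithms, distributed learning, heterogeneous strategies, link failures.

## I. Introduction

A group that learns about a common environment can save effort by letting a few well-connected members explore for the rest. The arrangement carries a risk, since an individual who leaves exploration to a neighbor may be misled when that neighbor does not behave as planned. We ask how much a group can save if none of its members accepts this risk.

The multi-armed bandit problem makes the question precise. A consistent learner acting alone must sample a sub-optimal option about $(\log T)/D$ times in $T$ steps, where $D$ is a Kullback-Leibler divergence [1]. Upper Confidence Bound (UCB) rules attain this order [2].

Our starting point is the paper [3] of Madhushani and Leonard, in which agents on a multi-star graph broadcast their latest choice and reward with probability $p$. That paper proposes UCB rules with a larger exploration bonus for center agents, and it proves a regret bound that improves on the bound for homogeneous rules. The two bounds have the same leading term. Thus they do not settle whether heterogeneity is needed or how much it can gain.

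The papers [4], [5] obtain low group regret by having followers rely on leaders. A follower then has no protection against a leader that chooses badly. Rules like those of [3] use neighbors only as a source of samples, so an agent learns whatever its neighbors choose [4], [6]. The paper [4] calls this property *individual consistency*. For $p=1$ and a subclass of such policies, it shows that every agent must observe $(\log T)/D$ samples of each sub-optimal option. The paper [7] gives regret upper bounds on general graphs with link failures. The papers [8], [9] bound regret when some agents send arbitrary messages, and [10] studies a single learner that can verify a limited number of corrupted rewards.

Counting observations suggests an answer to our question. An agent sees its own samples and a fraction $p$ of its neighbors' samples, so these should have to add up to $(\log T)/D$. We show that this is correct for only one of the two interpretations of $p$ offered in [3]. It holds when agents withhold broadcasts at random, for example for privacy. It fails when $1-p$ is the probability of an unacknowledged link failure. In that case a neighbor can use the timing of its choices to report all of its exploratory rewards. The report may be false, but its author does not know which entries the listener can check.

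We assume throughout that the graph and the loss probabilities are known, and that agents control their choices but cannot alter the broadcasts. Our results are as follows.

1. For Gaussian or Bernoulli rewards and any mixture of the two kinds of loss, Theorem 1 characterizes the asymptotic exploration rates of individually consistent policies on every connected graph. A neighbor's sample counts with an explicit weight $w\in[p,1]$, and $w>p$ whenever links can fail. One anytime policy attains the optimal group regret on every instance.
2. For Bernoulli rewards, a known horizon and pure link failures, Theorem 2 shows that group regret of order $(\gamma+\sqrt K)\sqrt{NT}$ is attainable and optimal, up to logarithmic factors, if each agent must keep a near-minimax guarantee. Here $N$ is the number of options and $\gamma$ the domination number, and $p$ must exceed $K^{3/2}\sqrt{N/T}$ by a polylogarithmic factor.
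3. On a multi-star with $m$ centers, Corollary 1 shows that the optimal amount of exploration is $m/w$ times that of a single agent once $w(K-m)/m>1$. Only heterogeneous behavior attains it.

Several of our tools have precedents. Covering programs describe regret in bandits with side observations [11]. Clipped likelihood ratios come from Huber's robust tests [12]. Signaling through actions is used in [13]. Our finite-horizon audit adapts the halving protocol for Hamming weight of [14], and the use of a verifier's secret samples to check a prover appears in [15], [16]. The lower bounds combine a new forging argument with the change-of-measure method of [1], [17] and the trade-off argument of [18].

Section II formulates the problem and Section III defines the sampling rules. Section IV proves the lower and upper bounds. Section V applies them to multi-stars, and Section VI concludes.

## II. Problem Formulation

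There are $K\ge2$ agents and $N\ge2$ options. The agents are the vertices of a connected undirected graph $G$. We write $j\sim k$ for neighbors and $d_k$ for the degree of $k$.

The reward distribution $P_u$ with mean $u\in\Theta$ is either Gaussian with known variance $\sigma^2$ and $\Theta=\mathbb R$, or Bernoulli with $\Theta=(0,1)$. In the Bernoulli case we put $\sigma=1/2$. Let $D(u,v)$ be the Kullback-Leibler divergence of $P_u$ relative to $P_v$. An *instance* is a vector $\mu\in\Theta^N$ with a unique *optimal option* $i^*$. Put $\Delta_i=\mu_{i^*}-\mu_i$.

Let $X^k_{i,t}\sim P_{\mu_i}$ be the reward agent $k$ receives if it chooses option $i$ at time $t$. After choosing, each agent $j$ observes a *coin* $\beta^j_t\sim\mathrm{Bernoulli}(a)$. If $\beta_t^j=1$, its identity, choice and reward are broadcast. A neighbor $k$ *hears* the broadcast if the *link variable* $Z^{kj}_t\sim\mathrm{Bernoulli}(b)$ equals 1. All rewards, coins and link variables are independent, and $a,b\in(0,1]$. Thus $k$ hears $j$ with probability
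$$p=ab.$$
*Pure withholding* is the case $(a,b)=(p,1)$, and *pure link failure* is the case $(a,b)=(1,p)$. There is no other communication.

A *policy* gives each agent a sampling rule based on its own past choices, rewards and coins, on what it has heard, and on private randomness. The rules may depend on $G$, $a$ and $b$. Let $n_i^k(T)$ be the number of times agent $k$ chooses $i$ up to time $T$. The *regret of agent* $k$ is $\sum_i\Delta_i\mathbb E\,n_i^k(T)$. The *group regret* $\mathbb E R(T)$ is the sum over agents when all follow the policy.

A *deviation against* $k$ is any joint randomized rule by which the other agents choose options while $k$ follows the policy. It may use $\mu$ and all past choices, received rewards, coins and link variables, except the variables $Z^{kj}_t$ of the links into $k$. It has no access to the private randomness of $k$. Following the policy is a special case.

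**Definition 1.** A policy is *individually consistent* if, for every instance, agent $k$ and deviation against $k$, the regret of $k$ is $o(T^c)$ for all $c>0$. It is *$B$-safe* at horizon $T$ if this regret is always at most $B$.

With $z^k$ the exploration of agent $k$ in units of the single-agent requirement, define for $0<w\le1$
$$\Pi(w)=\Big\{z\in[0,\infty)^K:\ z^k+w\sum_{j\sim k}z^j\ge1\ \ \forall k\Big\},\qquad \Gamma(w)=\min_{z\in\Pi(w)}\sum_kz^k .$$
If $z\in\Pi(w')$, then
$$\max\{1,w'/w\}\,z\in\Pi(w).\tag{1}$$
Hence $\Gamma$ is continuous. The *domination number* $\gamma$ is the smallest size of a set of agents that contains each agent or one of its neighbors.

## III. Algorithm

In both rules below, designated agents explore and then tell their neighbors what they found. A listener compares the account with the broadcasts it happened to hear. Until the account is fixed, the listener's choices do not reveal which broadcasts these were. An agent that is not convinced learns on its own.

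### A. Scoring a report

Fix $u<v$ in $\Theta$ and let $L=dP_u/dP_v$. In both families $\log L(y)$ is a decreasing affine function, which we regard as defined for all real $y$. For $M>0$ put
$$e_1=\max\{L,(1-b)M\},\qquad e_0=\min\{e_1,M\},\qquad g=be_1+(1-b)e_0,$$
$$F(M)=(1-a)M+a\,\mathbb E_v g,$$
where $\mathbb E_v$ is expectation under $P_v$. From now on $M$ is the smallest root of $F(M)=1$, which exists by Lemma 1. If $p=1$, then $F\equiv1$ and we take $M=1$.

Suppose $j$ claims to have chosen option $i$ at time $t$. It reports an *entry*: either $\varnothing$, meaning that its coin was 0, or a number $y$, meaning that it broadcast the reward $y$. Its neighbor $k$ gives the entry a *score*:

- If $k$ did not hear $j$ at time $t$, the score is $M$ for $\varnothing$ and $e_0(y)$ for $y$.
- If $k$ heard $j$ choose $i$, and the entry is a number $y$ no smaller than the reward heard, the score is $e_1(y)$.
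- Otherwise the score is 0.

Large scores are evidence that the mean is below $v$. The cap $M$ limits what an unchecked entry can contribute. When the mean is $u$, a truthful entry has expected log-score
$$J(u,v)=(1-a)\log M+a\,\mathbb E_u\big[b\log e_1+(1-b)\log e_0\big].\tag{2}$$
Define $w(u,v)=J(u,v)/D(u,v)$. For $i\ne i^*$ put
$$D_i=D(\mu_i,\mu_{i^*}),\qquad w_i=w(\mu_i,\mu_{i^*}).$$

### B. An anytime rule

An *allocation* consists of bounded maps $z_i:[p,1]\to\mathbb R^K$, one for each option, with $z_i(w)\in\Pi(w)$.

Let $\Lambda_r=1^2+\dots+r^2$ and $T_r=\lceil\exp(\Lambda_{r-1}-r)\rceil$. Stage $r\ge r_0$ consists of the times in $(T_{r-1},T_r]$. In stage $r$ put $\eta=1/\log r$ and $s=\lceil r^2\log r\rceil$. To *round* a number means to round it up to a multiple of $1/r$ and truncate it to $[-r,r]$.

Each agent has an *idle option*, which it chooses when it has no other instruction. It sends a message of fixed length as follows. It first chooses its idle option $\lceil\sqrt r\rceil$ times. It splits the message into words of $r$ bits. For each word it uses $\lceil\sqrt r\rceil$ windows of $2^r$ steps, and in each window it leaves its idle option only at the position indexed by the word. A neighbor can decode the message if it hears one of the initial choices and one departure for each word.

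**Definition 2 (Anytime Sampling Rules).** In stage $r$, the following steps occupy fixed time intervals.

1. *Pilot.* Each agent samples each option $\lceil r^{3/2}\rceil$ times. The option with the best pilot mean becomes its idle option.
2. *Plan.* Agent 1 rounds its pilot means to get a vector $\nu$, which is relayed down a spanning tree. Each agent computes from its copy a maximizer $\hat\imath$ and the level $v=\nu_{\hat\imath}-\eta$. It checks that $\nu$ is within $3r^{-1/2}$ of its own pilot means in every coordinate, that $v\in\Theta$, and that $\nu_i\in\Theta$ and $\nu_i<v$ for all $i\ne\hat\imath$. If decoding or a check fails, it idles until step 6.
3. *Explore.* Each option has a slot of $s$ steps. For $i\neq\hat\imath$, agent $k$ chooses $i$ in the first $h_i^k$ steps of slot $i$, where
$$h_i^k=\min\left\{s,\left\lceil\frac{(1+\eta)\,r^2\,z_i^k(w(\nu_i,v))}{D(\nu_i,v)}\right\rceil\right\}.$$
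4. *Report.* Each agent sends its numbers $h_i^k$ and the corresponding entries, with rewards rounded. A report that cannot be decoded is treated as empty.
5. *Test.* For $i\ne\hat\imath$, agent $k$ uses Section III-A with $u=\nu_i$. Let $W_i^k$ be the product of $L$ over its own $h_i^k$ rewards and of the scores of all entries its neighbors reported for slot $i$. It then samples $\hat\imath$ another $r^3$ times. It *certifies* $\hat\imath$ if the mean of these samples is at least $v+\eta/2$ and $W_i^k\ge(s+1)^Ke^{r^2}$ for all $i\ne\hat\imath$.
6. *Exploit.* A certificate from stage $r'$ has weight $r'^2$. If the agent's certificates for some option, over all stages so far, have total weight at least $\Lambda_{r-1}$, it *commits* to the first such option for the rest of the stage. Otherwise it uses its *fallback*: one copy of single-agent UCB that is resumed when needed and sees only its own samples.

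Messages have $O(r^2\log^2r)$ bits, so steps 1–5 last at most $2^rr^{O(1)}$ time steps. Choose $r_0$, independently of $\mu$, so that for all $r\ge r_0$ these steps fit in the stage and $r\eta^2\ge8\sigma^2$. Before stage $r_0$ all agents choose option 1.

### C. A finite-horizon rule

Full reports take a long time to send. The next rule replaces them with short interactive audits. Assume Bernoulli rewards, $a=1$ and known $T$, and put
$$\ell=\lceil2\log(KNT)\rceil .$$
Fix a dominating set of $\gamma$ *explorers*. Every other agent is the *client* of one neighboring explorer. Agent $k$ keeps a *verified set* $V^k$ and a *pooled set* $U^k$, both initially containing all options. Its idle option is the first element of $V^k\cap U^k$, or of $V^k$ if the intersection is empty. A bit is sent by choosing one of two options $\lceil\ell/p\rceil$ times in a row.

An *audit* concerns a block of steps, whose length is a power of two, in which the explorer should have chosen $i$. The client draws a secret step $\tau$ uniformly from the steps of the block at which it heard the explorer, or from the whole block if there are none. The explorer announces its reward sum over the block, which is the first *current interval*. The following exchange repeats until that interval is a single step:

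- The explorer announces the sum over the left half, which by subtraction is also a claim about the right half.
- The client then announces the half that contains $\tau$, and this half becomes the current interval.

The audit *passes* if the client decodes all claims, each claim is an integer between 0 and the length of its interval, and the client heard the explorer choose $i$ at time $\tau$ and receive the reward finally claimed.

**Definition 3 (Finite-Horizon Sampling Rules).** In epoch $r=1,2,\dots$ put $\varepsilon=2^{-r}$. A slot consists of $\ell/\varepsilon$ blocks, whose length is the least power of two that is at least $\max\{1/\varepsilon,\ell/p\}$. Let $n$ be the length of a slot. The following steps occupy fixed time intervals.

1. *Explore.* Each option $i$ has a slot, in which every explorer $k$ with $i\in V^k$ chooses $i$.
2. *Audit.* One at a time, each client $k$ with $|V^k|\ge2$ audits every block of every slot $i\in V^k$. Agents encode and decode bits with the first two elements of their own verified sets. An explorer answers only for options in its verified set, and idles if that set is a singleton. A client whose audit fails runs single-agent UCB for all remaining time.
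3. *Sample.* Each option $i$ has a second slot, in which every agent $k$ with $i\in V^k\cap U^k$ chooses $i$.
4. *Pool.* The reward totals of step 3 are added along a spanning tree, and the sums are sent back to all agents. These messages have fixed length and use options 1 and 2.

Undecoded bits, other than those of claims, are read as 0. At the end of the epoch, agent $k$ estimates each option in $V^k$ by its own total from step 1 (for an explorer) or the claimed total (for a client), divided by $n$. It removes from $V^k$ the options more than $6\varepsilon$ below the best estimate; a singleton is left unchanged. It estimates each option in $U^k$ by the pooled total divided by $Kn$, and removes those more than $2\varepsilon/\sqrt K$ below the best.

## IV. Performance Analysis

We use three known facts.

- For sub-Gaussian rewards, single-agent UCB has an anytime version with $O(\log T)$ expected sub-optimal choices. For Bernoulli rewards it has a version with regret $O(\sqrt{NT\log T}+N)$ on all instances [19, Chs. 7, 8].
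- Any learner making $n\ge N$ choices has regret at least $c\sqrt{Nn}$ on some Bernoulli instance, for an absolute constant $c>0$ [20].
- The fractional and integer covering numbers satisfy $\gamma\le(1+\log K)\Gamma(1)$ [21].

### A. The value of a neighbor's sample

**Lemma 1.** The root $M$ exists, and $1/2\le M\le1/(1-p)$ if $p<1$. It satisfies
$$\frac{1-a}{M}+a(1-b)\,\mathbb E_u\frac1{e_0}=1-p.\tag{3}$$
The function $w$ is continuous on $\{u<v\}$ and has the following properties.

(i) $p\le w\le a$, and $w>p$ if $b<1$.

(ii) For $a=1$ and Bernoulli rewards, $w(u,v)=1$ whenever $\dfrac{u(1-v)}{v(1-u)}\ge1-p$.

(iii) For $a=1$, Gaussian rewards and fixed $p$, $w(u,v)\to1$ as $v-u\to0$.

*Proof.* If $p=1$, then $J=D$ and everything is immediate. Let $p<1$. The function $F$ is continuous, and
$$(1-p)M\le F(M)\le p+2(1-p)M.$$
So a root exists, and all roots lie in $[1/2,1/(1-p)]$. Each term of $F$ is nondecreasing in $M$. Hence the terms with positive coefficient agree almost surely at any two roots, and (2) has the same value at every root. Both $F$ and the right side of (2) are jointly continuous in $(u,v,M)$. Since limits of roots are roots, $J$ is continuous by compactness.

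Checking the cases $L<(1-b)M$, $(1-b)M\le L\le M$ and $L>M$ gives the identity
$$(1-b)M\,L/e_0+g=L+(1-b)M .$$
Applying $a\,\mathbb E_v$ and using $F(M)=1$ gives (3).

(i) By $\log x\ge1-1/x$ and (3),
$$(1-a)\log M+a(1-b)\mathbb E_u\log e_0\ge0 .$$
Since $e_1\ge L$, we get $J\ge pD$. If $b<1$, equality requires $e_1=L$ and $e_0=1$ almost surely. This would give $L\ge1$ almost surely, which is impossible for $u\neq v$. Finally, Jensen's inequality gives
$$J-aD=(1-a)\log M+a\,\mathbb E_u\Big[b\log\frac{e_1}L+(1-b)\log\frac{e_0}L\Big]\le\log F(M)=0 .$$

(ii) The hypothesis says $L(1)\ge(1-p)L(0)$. Then $L(0)$ is a root of $F=1$, and at this root $e_0=e_1=L$ on $\{0,1\}$.

(iii) Let $e_0',e_1',g'$ be formed with $M'=(1-p)^{-1/2}$ in place of $M$. We have $e_0\le e_1$, $e'_0\le M'$ and $L\le e_1$. Also $\mathbb E_v(L/e_0)=1$ by (3), and $(1-p)M'\le g'$. Therefore
$$\mathbb E_u\Big[p\frac{e_1'}{e_1}+(1-p)\frac{e_0'}{e_0}\Big]\le\mathbb E_v\Big[\frac L{e_1}g'+\Big(1-\frac L{e_1}\Big)(1-p)M'\Big]\le\mathbb E_vg' .$$
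By Jensen's inequality, $J\ge\mathbb E_u[p\log e_1'+(1-p)\log e_0']-\log\mathbb E_vg'$. Both $e'_0$ and $e'_1$ lie between 1 and $L$, and both equal $L$ outside $A=\{|\log L|>\log M'\}$. Thus
$$J\ge D-\mathbb E_u\big[|\log L|\,\mathbb I_A\big]-P_v(A).$$
Under $P_u$ and $P_v$, $\log L$ is Gaussian with mean $\pm D$ and variance $2D$. So both error terms are $o(D)$. ∎

The next lemma shows that no policy can extract more than $J$ from a neighbor's sample. Let $\mathrm{kl}$ denote the Bernoulli divergence.

**Lemma 2.** Fix a policy, an agent $k$, an instance $\mu$, an option $i\ne i^*$ and $v\in\Theta$ with $v>\mu_{i^*}$. Let $\mu'$ be $\mu$ with $u=\mu_i$ replaced by $v$. There is a deviation against $k$ such that, for every $T$ and every event $A$ determined by the choices of $k$ up to time $T$,
$$D(u,v)\,\mathbb E\,n_i^k(T)+J(u,v)\sum_{j\sim k}\mathbb E\,n_i^j(T)\ \ge\ \mathrm{kl}\big(\mathbb P(A),\mathbb P'(A)\big).\tag{4}$$
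Here $\mathbb P,\mathbb E$ refer to $\mu$ with no deviation, and $\mathbb P'$ refers to $\mu'$ with the deviation.

*Proof.* The other agents simulate virtual copies of themselves that follow the policy, and each makes the choice of its copy. The copies hear the real broadcasts of $k$ over the real links. Links between copies are simulated afresh. The virtual coin and reward of an agent $j$ are produced as follows.

- If $j\not\sim k$, they are drawn afresh under $\mu$.
- If $j\sim k$ and $j$ does not choose $i$, they are the real ones.
- If $j\sim k$ chooses $i$, and has real coin 1 and real reward $y$, they are *kept* with probability $L(y)/e_1(y)$. If they are not kept, or if the real coin is 0, an entry is *redrawn* from the normalization of the nonnegative measure
$$\rho=\frac{1-a}M\,\delta_\varnothing+a(1-b)\Big(\frac1{e_0}-\frac1{e_1}\Big)P_u .$$
The entry $\varnothing$ gives virtual coin 0 and a fresh reward from $P_u$. An entry $y$ gives virtual coin 1 and reward $y$. If $\rho=0$, the redraw is arbitrary.

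This rule does not use the links into $k$. Call a step *exposed* if $k$ hears a reward of option $i$ that was not kept.

Consider a step at which $j\sim k$ chooses $i$. The probability of a redraw without exposure is
$$(1-a)+a(1-b)\big(1-\mathbb E_u(1/e_1)\big).$$
By (3) this is exactly the total mass of $\rho$. A reward is kept and heard with measure $abP_u/e_1$, and kept and unheard with measure $a(1-b)P_u/e_1$. Adding $\rho$ to the unheard part gives the following table.

| Outcome | Under $\mathbb P$ | Under $\mathbb P'$, unexposed |
|---|---|---|
| $\varnothing$ | $1-a$ | $(1-a)/M$ |
| $y$, not heard by $k$ | $a(1-b)P_u(dy)$ | $a(1-b)P_u(dy)/e_0(y)$ |
| $y$, heard by $k$ | $abP_u(dy)$ | $abP_u(dy)/e_1(y)$ |

In each row the ratio of the two measures is the score.

Let the *trajectory* consist of all private randomness, choices, rewards, coins and indicators of hearing up to time $T$. Under $\mathbb P'$ use the real data of $k$ and the virtual data of the others. Let $Q$ be the law of the trajectory under $\mathbb P'$, restricted to the event that no step is exposed. On this event, what $k$ hears agrees with the trajectory, so all choices are the same functions of the past trajectory as under $\mathbb P$.

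Consequently $d\mathbb P/dQ$ is the product of $L$ over the rewards of $k$ from option $i$ and of the scores over the choices of $i$ by its neighbors. Given the past, these factors have expected logarithms $D(u,v)$ and $J(u,v)$, respectively. So the left side of (4) equals $\mathbb E\log(d\mathbb P/dQ)$. Apply the log-sum inequality on $A$ and $A^c$, and use $Q(A)\le\mathbb P'(A)$ and $Q(A^c)\le\mathbb P'(A^c)$. ∎

### B. Exact asymptotic regret

We now analyze Definition 2. In this subsection constants may depend on the instance, the model and the allocation, but not on the stage or the deviation.

**Lemma 3.** Under any deviation against $k$, and given any history before stage $r$, agent $k$ certifies a sub-optimal option in stage $r$ with probability at most $e^{-r^2}$.

*Proof.* Condition also on steps 1 and 2, which fix $\nu$, $\hat\imath$, $v$ and the $h_i^k$ for agent $k$. Suppose that its checks succeeded and $\hat\imath\ne i^*$. If $\mu_{\hat\imath}<v$, the sample mean in step 5 reaches $v+\eta/2$ with probability at most $\exp(-r^3\eta^2/(8\sigma^2))\le e^{-r^2}$.

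Otherwise $\mu_{i^*}>v$, and we bound the mean of $W^k_i$ for $i=i^*$. Condition on all the underlying randomness except the variables $Z_t^{kj}$ with $t$ in slot $i$. Through step 4, no agent's choices depend on these variables. So the reports decoded by $k$ are now fixed, and their scores are independent.

Consider the entry of $j$ for time $t$, and put $X=X^j_{i,t}$.

- If $\beta_t^j=0$, the score is at most $M$.
- If $\beta^j_t=1$, $j$ chose $i$, and the entry is a number $y\ge X$, the expected score is $g(y)\le g(X)$, since $g$ is nonincreasing.
- In all other cases the score is 0 when $Z_t^{kj}=1$. The expected score is then at most $(1-b)M\le g(X)$.

So the expected score is at most
$$Y_t^j=(1-\beta^j_t)M+\beta^j_t\,g(X^j_{i,t}).$$
The $Y^j_t$ do not depend on anyone's choices in the slot. Given steps 1 and 2, they are independent of each other and of the rewards of $k$. Since $P_{\mu_i}$ stochastically dominates $P_v$, we have $\mathbb EY^j_t\le F(M)=1$ and $\mathbb EL(X^k_{i,t})\le1$. Summing over the at most $(s+1)^K$ possible vectors of reported lengths gives $\mathbb EW_i^k\le(s+1)^K$. Markov's inequality completes the proof. ∎

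For a set $S$ of agents define
$$\zeta_i(S)=\lim_{\delta\downarrow0}\ \sup_{|w-w_i|\le\delta}\ \sum_{k\in S}z_i^k(w).$$

**Lemma 4.** Consider steps 1–5 of stage $r$.

(i) Under any deviation against $k$, agent $k$ makes $O(r^2)$ sub-optimal choices in expectation.

(ii) With no deviation, the agents in $S$ choose an option $i\ne i^*$ at most $r^2(\zeta_i(S)/D_i+o(1))$ times in expectation.

(iii) With no deviation, all agents certify $i^*$ with probability $1-O(e^{-c\sqrt r})$ for some $c>0$.

*Proof.* An agent's idle option is sub-optimal with probability $O(e^{-cr^{3/2}})$. The steps last at most $2^rr^{O(1)}$, so idling contributes $o(1)$. The pilot and the departures used in messages contribute $O(r^{3/2}\log^2r)$.

The pilot means of an agent are all within $r^{-1/2}$ of the truth, except with probability $O(e^{-c\sqrt r})$. Steps 3 and 5 have polynomial length, so this exception contributes $o(1)$ to their cost. Outside it, any $\nu$ the agent accepts is within $4r^{-1/2}$ of $\mu$. For large $r$ we then have $\hat\imath=i^*$, and $(\nu_i,v)\to(\mu_i,\mu_{i^*})$ uniformly. Hence $h_i^k=O(r^2)$, which proves (i).

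With no deviation, all agents that pass step 2 hold the same $\nu$. Then (ii) follows from the formula for $h^k_i$ and the continuity of $D$ and $w$.

For (iii), the probability that some message is not decoded is $O(r\log^2r\,(1-p)^{\sqrt r})$. The probability that some number is truncated is $O(e^{-cr^2})$. If all pilots are accurate and the plan is decoded, all agents accept it for large $r$, and the cap $s$ on $h_i^k$ is inactive. Condition on such an outcome of steps 1 and 2.

Consider $\log W_i^k$ computed from the true reports without truncation. It is a sum of $O(r^2)$ independent terms. The functions $\log L$, $\log e_0$ and $\log e_1$ have bounded Lipschitz constants and are $O(1+|y|)$, and $\log M$ is bounded. So the terms are uniformly sub-Gaussian.

Rounding moves a reward by at most $1/r$. Samples of $P_{\mu_i}$ and $P_{\nu_i}$ can be coupled at expected distance $|\mu_i-\nu_i|=O(r^{-1/2})$. Thus the mean of the sum is at least
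$$h_i^kD(\nu_i,v)+\sum_{j\sim k}h_i^jJ(\nu_i,v)-O(r^{3/2})\ \ge\ (1+\eta)r^2-O(r^{3/2}),$$
where we used $z_i(w)\in\Pi(w)$ at $w=w(\nu_i,v)$. For large $r$ this exceeds the threshold $r^2+K\log(s+1)$ by at least $\eta r^2/2$. So the test on $W_i^k$ fails with probability $O(e^{-c\eta^2r^2})$.

Finally, $v+\eta/2\le\mu_{i^*}-\eta/4$ for large $r$. So the test on the sample mean fails with probability $O(e^{-c\eta^2r^3})$. ∎

**Theorem 1.** Let $G$ be connected, let $a,b\in(0,1]$, and let the rewards be Bernoulli or Gaussian with known variance.

(i) Every individually consistent policy satisfies, for every instance, agent $k$ and option $i\ne i^*$,
$$\liminf_{T\to\infty}\frac{\mathbb E\,n_i^k(T)+w_i\sum_{j\sim k}\mathbb E\,n_i^j(T)}{\log T}\ge\frac1{D_i}.$$

(ii) Conversely, fix an instance and points $x_i\in\Pi(w_i)$ for $i\neq i^*$. Some individually consistent policy satisfies $\limsup_T\mathbb E\,n_i^k(T)/\log T\le x_i^k/D_i$ on that instance, for all $k$ and $i\ne i^*$.

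(iii) Every individually consistent policy satisfies
$$\liminf_{T\to\infty}\frac{\mathbb ER(T)}{\log T}\ \ge\ \sum_{i\ne i^*}\Gamma(w_i)\frac{\Delta_i}{D_i}.\tag{5}$$
If each $z_i(w)$ is a minimizer for $\Gamma(w)$, the rules of Definition 2 attain the right side as a limit on every instance.

The policies in (ii) and (iii) give each agent regret $O(\log T)$ under every deviation against it.

*Proof.* (i) Apply Lemma 2 with $A=\{n_i^k(T)\le T/2\}$. Individual consistency and Markov's inequality give $\mathbb P(A)\to1$ and $\mathbb P'(A)=o(T^{c-1})$ for every $c>0$. The right side of (4) is therefore at least $(1-o(1))\log T$. Let $v\downarrow\mu_{i^*}$, and use that $D$ and $J$ are positive and continuous.

By (i), for each $\delta\in(0,1)$ the vector with entries $D_i\mathbb E\,n_i^k(T)/((1-\delta)\log T)$ eventually lies in $\Pi(w_i)$. This gives (5).

Now consider Definition 2 with any allocation. If $T$ lies in stage $r$, then $\log T\sim\Lambda_r$. We bound the three sources of sub-optimal choices by an agent $k$.

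*Wrong commitments.* To commit to $i\ne i^*$ in stage $r$, the agent must certify $i$ in every stage of some set of total weight at least $\Lambda_{r-1}$. There are at most $2^r$ such sets. By Lemma 3, applied successively, the probability is at most $2^re^{-\Lambda_{r-1}}$ under any deviation. Since $\sum_rT_r2^re^{-\Lambda_{r-1}}<\infty$, wrong commitments contribute $O(1)$.

*Fallback.* The successive fallback rewards from each option are independent samples of that option. So the fallback's choices up to time $T$ form an initial segment of a $T$-step run of single-agent UCB. They contribute $O(\log T)$ under any deviation.

With no deviation they contribute $O(1)$. Indeed, for large $r$, an agent that certifies $i^*$ in all stages in $(\sqrt r,r]$ has weight at least $\Lambda_r-r^{3/2}\ge\Lambda_{r-1}$. By Lemma 4(iii), it uses the fallback in stage $r$ with probability $O(re^{-cr^{1/4}})$. The certificates are independent of all rewards received in step 6. Conditioning on the last stage that uses the fallback bounds the contribution by $\sum_rO(re^{-cr^{1/4}}\log T_r)<\infty$.

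*Steps 1–5.* By Lemma 4(i), these contribute $O(\Lambda_r)=O(\log T)$ under any deviation.

This proves the last claim of the theorem, and hence individual consistency. With no deviation, Lemma 4(ii) gives
$$\limsup_{T\to\infty}\frac{\sum_{k\in S}\mathbb E\,n_i^k(T)}{\log T}\le\frac{\zeta_i(S)}{D_i}.$$
For (ii), take $S=\{k\}$ and $z_i(w)=\max\{1,w_i/w\}x_i$, which is feasible by (1). Let $z_{i^*}$ be the all-ones vector. For (iii), let $S$ contain all agents. Minimizers have entries at most $K$, and $\zeta_i(S)=\Gamma(w_i)$ by continuity. ∎

**Remark 1.** For $b=1$ we have $w_i=p$, and part (i) is the familiar requirement that each agent observe $(\log T)/D_i$ samples. For $b<1$ we have $w_i>p$, and part (ii) shows that this requirement is false.

### C. Finite-horizon regret

In this subsection rewards are Bernoulli and all constants are absolute.

**Lemma 5.** Let $a=1$, and let $k$ be a client with explorer $j$. Fix an epoch and an option $i$. Under any deviation against $k$, the following event has probability at most $e^{-\ell}$: all blocks of slot $i$ are audited and pass, and the claimed total differs by more than $\varepsilon n$ from the sum of $X^j_{i,t}$ over the slot.

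*Proof.* Condition on all the reward variables. By symmetry, the secret steps of the blocks are independent and uniform. The link variables into $k$ during a block affect choices only through its secret step $\tau$ and its final check. So, given the audits so far, $\tau$ is uniform on the current interval.

For an interval with a valid claim, let $\delta\in[-1,1]$ be the claim minus the sum of $X^j_{i,t}$ over the interval, divided by its length. We show by induction on the length that, from this interval, the audit passes with probability at most $1-|\delta|$.

For length one, passing requires $\delta=0$. For a longer interval, the audit fails unless both halves receive valid claims. Their errors then satisfy $\delta=(\delta_1+\delta_2)/2$, and each half is selected with probability $1/2$. The probability of passing is at most $1-(|\delta_1|+|\delta_2|)/2\le1-|\delta|$.

Since $1-|\delta|\le e^{-|\delta|}$, the product over blocks of $e^{|\delta|}\mathbb I_{\{\text{pass}\}}$ has mean at most 1, where $\delta$ is now the error of the whole block. On the stated event, the values $|\delta|$ of the $\ell/\varepsilon$ blocks sum to more than $\ell$. Markov's inequality completes the proof. ∎

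**Theorem 2.** There are absolute constants $C,c>0$ such that the following hold for Bernoulli rewards, connected $G$ and known $T\ge N$.

(i) Under pure link failure, the rules of Definition 3 are $B_0$-safe with
$$B_0=C\big(\sqrt{NT\ell}+KN\ell^5/p\big).$$
On every instance they satisfy
$$\mathbb ER(T)\le C\Big((\gamma+\sqrt K)\sqrt{NT\ell}+K^2N\ell^5/p\Big).$$

(ii) For any $a,b$ and $0<B\le T/32$, every $B$-safe policy has an instance with
$$\mathbb ER(T)\ge c\Big(\sqrt{KNT}+\frac{\gamma}{1+\log K}\cdot\frac{NT}B\Big).$$

(iii) Under pure withholding, with $0<B\le T/32$, there is an instance on which every $B$-safe policy has the following property. When all agents follow it, each agent $k$ with $pd_k\le cNT/B^2$ has regret at least $cNT/B$.

*Proof.* (i) The bounds are trivial if $p<1/T$, so assume $p\ge1/T$. The slot length satisfies
$$\ell/\varepsilon^2\le n\le2\ell/\varepsilon^2+2\ell^2/(p\varepsilon).$$
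If epoch $r\ge2$ begins by time $T$, then $N\ell4^{r-1}\le T$. So there are $O(\ell)$ epochs, and summing over them gives
$$\sum Nn\varepsilon=O\big(\sqrt{NT\ell}+N\ell^3/p\big).\tag{6}$$
An audit uses $O(\ell^2)$ bits. Hence step 2 lasts $O(KN\ell^4/(p\varepsilon))$ time steps. Step 4 lasts $O(KN\ell^2/p)$ time steps.

*Safety.* By Hoeffding's inequality, the average of one agent's reward variables for option $i$ over a slot is within $\varepsilon$ of $\mu_i$, except with probability $2e^{-2\ell}$. Combine this with Lemma 5. Outside an event of probability $O(NTe^{-\ell})=O(1/T)$, every estimate that $k$ uses to update $V^k$ is accurate to $2\varepsilon$.

Then $i^*$ stays in $V^k$, and every option that survives an update has gap at most $10\varepsilon$. So during each epoch the options in $V^k$ have gap at most $20\varepsilon$. All choices in steps 1–3 lie in $V^k$. Steps 1 and 3 therefore cost a constant times (6). Steps 2 and 4 cost $O(KN\ell^5/p)$ over all epochs. Switching to UCB adds $O(\sqrt{NT\ell}+N)$. This proves $B_0$-safety.

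*Group regret.* Suppose no one deviates. Outside an event of probability $O(KNTe^{-\ell})=O(1/(KT))$, all of the following hold:

- Every bit is heard, and every audited block contains a heard step.
- Every single-agent slot average of the reward variables is accurate to $\varepsilon$.
- Every $K$-agent slot average of the reward variables is accurate to $\varepsilon/\sqrt K$.

We claim that then all audits pass, each client has the same verified set as its explorer, and all agents have the same pooled set $U$, with $i^*\in U\subseteq V^k$ for all $k$. This holds initially. If it holds at the start of an epoch, the audits transmit the true totals, and all $K$ agents sample each option of $U$ in step 3. So $i^*$ stays in $U$, and the options that stay have gap at most $4\varepsilon/\sqrt K$. These options also stay in each $V^k$, because their estimates there are within $4\varepsilon+2\varepsilon$ of the best. This proves the claim.

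In steps 1 and 3 clients choose only options in $U$. From the second epoch on, these have gap at most $8\varepsilon/\sqrt K$. So these choices cost all clients together $O(\sqrt K)$ times (6). The first epoch and steps 2 and 4 cost each client $O(KN\ell^5/p)$. Each of the $\gamma$ explorers has regret at most $B_0$. Adding these bounds proves (i).

(ii) Put $\Delta=8B/T\le1/4$. Let $\mu_1=1/2$, and let $\mu_i=1/2-\Delta$ for $i\ne1$. For each $k$ and $i\neq1$, apply Lemma 2 with $v=1/2+\Delta$ and $A=\{n_1^k(T)>T/2\}$. Safety gives $\mathbb P(A^c)\le2B/(\Delta T)=1/4$, and likewise $\mathbb P'(A)\le1/4$. Also $\mathrm{kl}(3/4,1/4)\ge1/2$ and
$$D(\mu_i,v)\le\frac{4\Delta^2}{1/4-\Delta^2}\le22\Delta^2 .$$
Thus, with $w=w(\mu_i,v)\le1$,
$$\mathbb E\,n_i^k(T)+w\sum_{j\sim k}\mathbb E\,n_i^j(T)\ge\frac1{44\Delta^2}.\tag{7}$$
It follows that $\mathbb ER(T)\ge(N-1)\Gamma(1)/(44\Delta)$, which gives the second term. The first term holds, possibly on another instance, because a single learner with $KT$ choices can simulate the group. Take the worse of the two instances.

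(iii) Now $w=p$. Sum (7) over $i\ne1$, and use that each neighbor makes only $T$ choices:
$$\sum_{i\ne1}\mathbb E\,n_i^k(T)\ge\frac{N-1}{44\Delta^2}-pd_kT .$$
For small enough $c$, the right side is at least $(N-1)/(88\Delta^2)$. Multiply by $\Delta$. ∎

**Remark 2.** Suppose that $T$ exceeds an absolute constant and
$$p\ge K^{3/2}\ell^5\sqrt{N/T},\qquad B=2C\sqrt{NT\ell}.\tag{8}$$
Then $B_0\le B\le T/32$, and the terms containing $1/p$ in (i) are dominated by the others. So under pure link failure, the minimax group regret of $B$-safe policies is $(\gamma+\sqrt K)\sqrt{NT}$ up to a factor $O(\ell^2)$. This rate does not depend on $p$.

## V. Results for Multi-Star Networks

In the symmetric multi-star of [3], the $m<K$ center agents form a clique. Each has $q=(K-m)/m$ peripheral neighbors of degree one.

**Corollary 1.** On a symmetric multi-star,
$$\Gamma(w)=\begin{cases}m/w,& qw\ge1,\\[1ex] K-m+\dfrac{m(1-qw)^2}{1+(m-1)w-qw^2},& qw<1.\end{cases}$$
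In the setting of Theorem 1, suppose $qw_i>1$. Then every individually consistent policy that attains the right side of (5) as a limit satisfies
$$\mathbb E\,n_i^k(T)\sim\frac{\log T}{w_iD_i}\ \text{ for center agents},\qquad \mathbb E\,n_i^k(T)=o(\log T)\ \text{ for peripheral agents}.$$

*Proof.* Let $z\in\Pi(w)$. Let $x$ be the entry of a center and $y$ the sum of the entries of its peripheral neighbors. Their constraints add up to $y+qwx\ge q$. If $qw\ge1$, this gives $x+y\ge1/w$. The point with $x=1/w$ and $y=0$ at every center is feasible, and it is the only minimizer if $qw>1$.

If $qw<1$, give each center $x=(1-qw)/(1+(m-1)w-qw^2)$ and each peripheral agent $1-wx$. This vector is nonnegative and makes every constraint tight. The constraint matrix is symmetric, so the vector is also feasible for the dual program, with the same value. Hence it is optimal.

For the last claim, Theorem 1(i) and equality in (5) force every limit point of $(D_i\mathbb E\,n_i^k(T)/\log T)_k$ to be a minimizer. ∎

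Under pure withholding, the condition $qw_i>1$ reads $p(K-m)/m>1$. This is the condition under which [3] obtains its improved bound, so Corollary 1 shows that it marks a transition of the problem itself. With link failures the transition comes earlier.

The corollary also quantifies the benefit of heterogeneity. If no center explores option $i$ more than any of its peripheral neighbors, Theorem 1(i) forces at least $(K-m)/2$ single-agent units of exploration. Above the threshold the optimum is $m/w_i\le m/p$ units, however many peripheral agents there are. For Gaussian rewards and $pq>1$, the bound of [3] is $4(\xi+1)(K-m)$ in these units, where $\xi>1$ is its exploration parameter.

For example, take a star with $K=36$, $p=0.04$, and two Bernoulli options with means $0.5$ and $0.49$. Under pure withholding, the optimal group regret is asymptotically 25 times that of an optimal single agent. Under pure link failure Lemma 1(ii) applies, since $49/51\ge0.96$. The whole group then has the asymptotic regret of one agent. Each peripheral agent remains consistent against every deviation, although it observes only $0.04\,(\log T)/D_i+o(\log T)$ samples of the worse option in expectation.

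The two kinds of loss also separate at finite horizons.

**Corollary 2.** Consider a symmetric multi-star with Bernoulli rewards. Assume (8), $T$ larger than an absolute constant, and $p\le c'/\ell$ for a small absolute constant $c'>0$. The minimax group regret of $B$-safe policies is
$$O\big((m+\sqrt K)\sqrt{NT\ell}\big)\quad\text{under pure link failure},$$
$$\Omega\big((K-m)\sqrt{NT/\ell}\big)\quad\text{under pure withholding}.$$

*Proof.* The centers form a dominating set, so Theorem 2(i) gives the first bound. Theorem 2(iii) applies to each peripheral agent and gives the second. ∎

For $m\le\sqrt K$, and up to logarithmic factors, the first rate is that of a centralized learner and the second is that of $K$ isolated learners.

## VI. Conclusions

For Gaussian and Bernoulli bandits with probabilistic broadcasts, we have found the asymptotically optimal division of exploration among individually consistent agents on any connected graph. On multi-stars with enough peripheral agents, it places essentially all exploration at the centers. Its cost depends both on how often a broadcast is heard and on whether the sender knows when it was heard. For Bernoulli rewards and long horizons, the same distinction can change the minimax group regret by a power of the group size.

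The results rely on truthful broadcasts, independent link failures, and a known graph and loss model. Group regret is optimized for the case in which everyone follows the policy. Under a deviation we guarantee only the individual regret of the agents who keep following it. The anytime rule is designed to attain the limit, and its lower-order terms decay slowly. We have not determined the minimax rate for $p$ below the range (8) or for mixtures of the two kinds of loss.

## References

[1] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Advances in Applied Mathematics*, 1985.

[2] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, 2002.

[3] U. Madhushani and N. E. Leonard, "Heterogeneous explore-exploit strategies on multi-star networks," arXiv:2009.01339, 2020.

[4] R. K. Kolla, K. Jagannathan, and A. Gopalan, "Collaborative learning of stochastic bandits over a social network," *IEEE/ACM Transactions on Networking*, 2018.

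[5] P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra, and A. Russo, "Optimal algorithms for multiplayer multi-armed bandits," *AISTATS*, 2020.

[6] L. E. Celis and F. Salehi, "Lean from thy neighbor: Stochastic & adversarial bandits in a network," arXiv:1704.04470, 2017.

[7] U. Madhushani, A. Dubey, N. E. Leonard, and A. Pentland, "One more step towards reality: Cooperative bandits with imperfect communication," *NeurIPS*, 2021.

[8] D. Vial, S. Shakkottai, and R. Srikant, "Robust multi-agent bandits over undirected graphs," *Proc. ACM Meas. Anal. Comput. Syst.*, 2022.

[9] J. Zhu, A. Koppel, A. Velasquez, and J. Liu, "Byzantine-resilient decentralized multi-armed bandits," arXiv:2310.07320, 2023.

[10] A. Rangi, L. Tran-Thanh, H. Xu, and M. Franceschetti, "Saving stochastic bandits from poisoning attacks via limited data verification," arXiv:2102.07711, 2021.

[11] S. Buccapatnam, A. Eryilmaz, and N. B. Shroff, "Stochastic bandits with side observations on networks," *ACM SIGMETRICS*, 2014.

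[12] P. J. Huber, "A robust version of the probability ratio test," *Annals of Mathematical Statistics*, 1965.

[13] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," *NeurIPS*, 2019.

[14] G. N. Rothblum, S. Vadhan, and A. Wigderson, "Interactive proofs of proximity: Delegating computation in sublinear time," *STOC*, 2013.

[15] S. Goldwasser, G. N. Rothblum, J. Shafer, and A. Yehudayoff, "Interactive proofs for verifying machine learning," *ITCS*, 2021.

[16] G. Goldberg and G. N. Rothblum, "Sample-based proofs of proximity," *ITCS*, 2022.

[17] A. Garivier, P. Ménard, and G. Stoltz, "Explore first, exploit next: The true shape of regret in bandit problems," *Mathematics of Operations Research*, 2019.

[18] T. Lattimore, "The Pareto regret frontier for bandits," *NeurIPS*, 2015.

[19] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

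[20] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM Journal on Computing*, 2002.

[21] L. Lovász, "On the ratio of optimal integral and fractional covers," *Discrete Mathematics*, 1975.
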